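# Tight Size Bounds for HDBSCAN\* over All Values of minPts in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

HDBSCAN\* describes the density-based clusterings of $n$ points for all radii $\epsilon$ by one minimum spanning tree (MST) and one dendrogram, but only for a single value of the density parameter minPts. This paper determines, in every fixed dimension, how large these two objects must become to serve all values $\mathsf{minPts}\le K$ exactly. The smallest graph containing an MST for every such value has $\Theta(n\sqrt K)$ edges in the worst case. A dendrogram over both parameters, which records the births, merges and containments of clusters, has worst-case size $\Theta(n\log K)$. Both lower bounds hold on the line.

We also give an index of $O(n\log K)$ words that returns the exact cluster of a given core point in $O(\log n)$ time, for any $\epsilon$ and any $\mathsf{minPts}\le K$. Finally, we compute the hierarchies for all $n$ values of minPts in $O(n^2\log^2 n)$ expected work and polylogarithmic depth with high probability in the plane, and in $O(n^2\,\mathrm{polylog}\,n)$ expected time in three dimensions.

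## 1 Introduction

This paper studies hierarchical density-based clustering when the density threshold is not known in advance. DBSCAN\* has two parameters, a radius $\epsilon$ and a count minPts. HDBSCAN\* [8] removes the first: the clusters for all $\epsilon$ can be read from an MST of the mutual reachability graph, or from its dendrogram. The second parameter remains. Different values of minPts reveal different clusters, so users commonly compute a hierarchy for each of many values [17]. We ask what it costs to remove minPts as well.

Most algorithmic work treats one value at a time. De Berg et al. [5] give an $O(n\log n)$-time algorithm in the plane for constant minPts. Wang, Yu, Gu, and Shun [21] compute the MST in any fixed dimension with $O(n^2)$ work and polylogarithmic depth. They also prove that one tree, the Euclidean MST, serves all values $\mathsf{minPts}\le 3$, and that it can fail for $\mathsf{minPts}=4$. Our starting point is the question of what must replace this tree when 3 is raised to an arbitrary $K$.

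Neto et al. [17] asked for a single graph, much smaller than the complete graph, that contains an MST for every $\mathsf{minPts}\le K$. They proposed a relative neighborhood graph. The later CORE-SG graph [18] adds one MST to the $K$-nearest neighbor graph, so it has at least $n(K-1)/2$ edges. The FINEX index [20] varies one of the two parameters while holding the other fixed. In topological data analysis, the whole two-parameter family appears as the connected components of the degree-Rips bifiltration [15, 19], whose vertices alone are described by $n^2$ distances.

We show that in fixed dimension $O(n\sqrt K)$ edges always suffice, and that some inputs on the line need $\Omega(n\sqrt K)$. For the full range of minPts the answer is therefore $\Theta(n^{3/2})$. The graph keeps the $j$-th nearest neighbor of each point with probability proportional to $1/\sqrt j$, and then adds the few MST edges that are still missing.

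The clusters themselves have a much shorter description. Their births, merges and containments, over all $\epsilon$ and all $\mathsf{minPts}\le K$, fit in a graph of size $O(n\log K)$, and this is also tight. Within the same space we can assign any core point to its exact cluster in logarithmic time.

Our contributions, for every fixed dimension, are the following:

- A tight $\Theta(n\sqrt K)$ bound for graphs containing an HDBSCAN\* MST for every $\mathsf{minPts}\le K$.
- A tight $\Theta(n\log K)$ bound for two-parameter dendrograms, and hence an $O(n\log n)$-size presentation of zero-dimensional degree-Rips homology.
- An exact index for core points with $O(n\log K)$ space and $O(\log n)$ query time.
- An algorithm that derives all $K$ hierarchies from the one for $\mathsf{minPts}=K$. In up to three dimensions it spends near-linear expected work per hierarchy.

The first two upper bounds also hold in metric spaces of bounded doubling dimension. The constants grow exponentially with the dimension. The index does not decide whether a point is core, which takes one range-counting query. We do not improve the time to compute a single hierarchy, and we report no experiments.

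Several ingredients are known. Our packing argument is the usual one for nearest neighbor balls [16]. Linking each point to a denser neighbor is the basis of mode-seeking clustering [11]. Summaries of size $O(n/k)$ for a single value $k$ are known for *approximate* $k$-nearest neighbor distances [14]. The condensed tree of [8] trivially has at most $n/k$ leaves when clusters of fewer than $k$ points are discarded. We approximate nothing and keep every cluster, including those with a single core point.

Section 2 gives definitions. Section 3 treats spanning trees, Section 4 the dendrogram and the index, and Section 5 the parallel algorithm. The Appendix shows that the dendrogram can have quadratic size in $O(\log n)$ dimensions, and that computing all cluster trees is at least as hard as $(\min,+)$-convolution.

## 2 Preliminaries

### 2.1 Problem Definitions

Let $P$ be a set of $n$ distinct points in $\mathbb R^d$, with $d$ constant, and let $2\le K\le n$. We write $|pq|$ for distance and $k$ for minPts. Distances may be equal.

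**DBSCAN\*.** For each $p\in P$, sort $P$ by distance from $p$, breaking ties in a fixed way. Let $N_k(p)$ be the first $k$ points, which include $p$. The *core distance* $c_k(p)$ is the distance to the last of them. By the triangle inequality,
$$|c_k(p)-c_k(q)|\le |pq|. \tag{1}$$
A point is *core* at $(\epsilon,k)$ if $c_k(p)\le\epsilon$. The *clusters* at $(\epsilon,k)$ are the components of the graph that joins core points at distance at most $\epsilon$. If $\epsilon'\le\epsilon$ and $k'\ge k$, then every cluster at $(\epsilon',k')$ lies in a cluster at $(\epsilon,k)$.

**HDBSCAN\*.** The *mutual reachability distance* is
$$w_k(p,q)=\max\{c_k(p),\,c_k(q),\,|pq|\}.$$
An *MST for $k$* is an MST of the complete graph on $P$ under $w_k$. By Kruskal's algorithm, a graph on $P$ contains an MST for $k$ if and only if, for every $\epsilon$, its edges with $w_k\le\epsilon$ connect each cluster at $(\epsilon,k)$. A graph is *$K$-universal* if it contains an MST for every $k\le K$.

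**Cluster Trees.** Fix $k$ and let $\epsilon$ grow. A cluster at radius $\epsilon$ contains some number of the clusters that exist just below $\epsilon$.

- If it contains none, it is a leaf of the *cluster tree* $T_k$, with height $\epsilon$.
- If it contains at least two, it is an internal node of height $\epsilon$. Its children are the most recent nodes of those clusters.
- If it contains exactly one, no node is created.

The clusters at $(\epsilon,k)$ correspond to the nodes of height at most $\epsilon$ whose parent, if any, has height greater than $\epsilon$.

**Two-Parameter Dendrograms.** Consider a graph in which each vertex and edge has a *grade* $(\epsilon',k')$ with $k'\le K$. It is *present* at $(\epsilon,k)$ if $\epsilon'\le\epsilon$ and $k'\ge k$. An edge may be present only when its endpoints are. Each vertex $v$ is labeled by a point $p_v\in P$.

The graph is a *two-parameter dendrogram* if, for every $\epsilon$ and $k\le K$, the labels of present vertices are core, and $v\mapsto p_v$ induces a bijection from the present components to the clusters. Labels do not depend on the parameters, so the graph also records which cluster contains which as $\epsilon$ grows and $k$ falls.

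### 2.2 Parallel Primitives

We use the work-depth model with real arithmetic. Sorting, tree contraction, and MST on inputs of size $m$ take $O(m\log m)$ work and polylogarithmic depth, as does locating $m$ points among $m$ disjoint rectangles [4]. The dendrogram of a weighted tree takes $O(n\log n)$ expected work and polylogarithmic depth with high probability [21]. To build the index we also use floor and logarithm operations.

### 2.3 Relevant Techniques

**$k$-NN Queries.** All sorted lists $N_K(p)$ can be computed in $O(nK\log n)$ work and polylogarithmic depth [6].

**BCCP.** The *bichromatic closest pair* problem asks for the closest pair in $A\times B$, given point sets $A$ and $B$.

**Well-Separated Pair Decomposition.** In $O(n\log n)$ work and polylogarithmic depth one can build a fair split tree on $P$ and $O(n)$ pairs $(A,B)$ of its nodes [6, 7]. Any two points are separated by exactly one pair. Each pair comes with a number $\delta>0$ such that $A$ and $B$ have diameter at most $\delta/2$, and all distances between $A$ and $B$ lie in $[\delta,2\delta]$. The decomposition also satisfies:

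> (W) For each $p\in P$ and $t>0$, only $O(1)$ pairs contain $p$ and have $\delta\in[t,2t]$.

Indeed, the nodes opposite $p$ in these pairs are disjoint, lie within distance $4t$ of $p$, and have parents of diameter $\Omega(t)$. The packing lemma of [7] bounds the number of such nodes by a constant.

**Approximate Range Searching.** For $m$ weighted points, there is a structure of size $O(m)$, built in $O(m\log m)$ time, with the following query [3]. Given a point $y$ and a radius $t$, it returns in $O(\log m)$ time the lightest point of some subset that includes all points within $t/2$ of $y$ and no point farther than $t$. If that subset is empty, it says so.

## 3 One Graph for All Values of minPts

### 3.1 Lower Neighbors

Order the points by $c_k$, breaking ties arbitrarily, and denote this order by $\prec_k$. A *lower neighbor* of $p$ is a point $q\in N_k(p)$ with $q\prec_k p$. Let $\ell_k(p)$ be the number of lower neighbors of $p$. We show that any lower neighbor can be used in an MST, and that most points have many to choose from.

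**Lemma 3.1.** *Let each point choose at most one of its lower neighbors. Then some MST for $k$ contains all of the chosen edges.*

*Proof.* If $q$ is a lower neighbor of $p$, then $w_k(p,q)=c_k(p)$, and no edge at $p$ is lighter. Add the chosen edges in increasing $\prec_k$ order of the points that chose them. When we reach $p$, no earlier edge touches $p$. Its edge is thus a lightest edge across the cut around $p$, and no earlier edge crosses this cut. By the cut property, the edges added so far still extend to an MST. ∎

Let $\kappa$ be one more than the kissing number of $\mathbb R^d$. The kissing number is the largest number of directions with pairwise angles of at least $60^\circ$. For a metric space in which every ball is covered by $\lambda$ balls of half the radius, let $\kappa=2\lambda^3$ instead.

**Lemma 3.2.** *For every $k$ and every integer $r\ge0$, at most $\kappa(r+1)n/k$ points have $\ell_k(p)\le r$.*

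*Proof.* Color these points greedily in $\prec_k$ order with $r+1$ colors, so that no point has the color of one of its lower neighbors. Let $S$ be a color class. If $q\prec_k p$ are in $S$, then $q\notin N_k(p)$, and so
$$|pq|\ge c_k(p)\ge c_k(q). \tag{2}$$
It suffices to show that $|S|\le\kappa n/k$.

*Euclidean space.* Fix $x\in P$. Suppose that $x\in N_k(p)\cap N_k(q)$ for distinct $p,q\in S\setminus\{x\}$. By (2), $pq$ is a longest side of the triangle $pxq$, so the angle at $x$ is at least $60^\circ$. Counting $x$ itself, at most $\kappa$ points $p\in S$ therefore have $x\in N_k(p)$. Summing over $x$ gives $k|S|\le\kappa n$.

*Doubling spaces.* The lemma is trivial if $k=1$ or $r\ge k/2$. Otherwise each $p\in S$ has more than $k/2$ points $x\in N_k(p)$ that are not lower neighbors, and we charge $p$ to each of them. For such an $x$, inequality (1) gives $c_k(p)\le c_k(x)\le2c_k(p)$. The points charged to $x$ thus lie within distance $c_k(x)$ of $x$, and by (2) they are at least $c_k(x)/2$ apart. There are at most $\lambda^3$ of them, so $k|S|/2\le\lambda^3n$. ∎

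### 3.2 Constructing the Graph

The graph is built in two steps. Let $\theta_j=\min\{1,\sqrt{\kappa/j}\}$.

1. **Sample.** For each $p$ and each $2\le j\le K$, the point $p$ samples the edge to the $j$-th point of its list, independently with probability $\theta_j$.
2. **Complete.** For each $k\le K$, every point that sampled a lower neighbor chooses one such edge. The remaining points are the *roots* for $k$. Extend the chosen edges to an MST for $k$ using Lemma 3.1, and add the new edges to the graph.

**Theorem 3.3.** *Every set of $n$ points in $\mathbb R^d$, or in a doubling metric space, has a $K$-universal graph with at most $4n\sqrt{\kappa K}$ edges.*

*Proof.* The graph above is $K$-universal by construction, so it suffices to bound its expected size. Step 1 samples at most $n\sum_{j\le K}\sqrt{\kappa/j}\le2n\sqrt{\kappa K}$ edges in expectation.

If there are $R_k$ roots for $k$, then $n-R_k$ edges are chosen, and Step 2 adds at most $R_k-1$ more. We claim that $\mathbb E[R_k]\le n\sqrt{\kappa/k}$. This is trivial for $k\le\kappa$, so let $k>\kappa$ and $\theta=\theta_k<1$.

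Each lower neighbor of $p$ has rank at most $k$ in the list of $p$, and is sampled with probability at least $\theta$. Hence $p$ is a root with probability at most
$$(1-\theta)^{\ell_k(p)}=\theta\sum_{r\ge\ell_k(p)}(1-\theta)^r .$$
Summing over $p$ and applying Lemma 3.2,
$$\mathbb E[R_k]\le\theta\sum_{r\ge0}(1-\theta)^r\,\frac{\kappa(r+1)n}{k}=\frac{\kappa n}{k\theta}=n\sqrt{\kappa/k}.$$
The sum of these bounds over $k\le K$ is at most $2n\sqrt{\kappa K}$. ∎

### 3.3 A Matching Lower Bound

Our examples on the line are small perturbations of the integers. The next lemma describes their core points.

**Lemma 3.4.** *Let $x_1<\dots<x_N$ satisfy $|x_{i+g}-x_i-g|\le1/3$ for all $i$ and $g$. Let $j\ge1$ be an integer and let $|\epsilon-j|\le1/2$. Call a pair of indices $(i,i+j)$* short *if $x_{i+j}-x_i\le\epsilon$. Then the ball of radius $\epsilon$ around $x_i$ contains exactly the points $x_{i'}$ with $|i'-i|<j$ and the partners of $x_i$ in short pairs.*

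*In particular, a point in no short pair is not core at $(\epsilon,2j)$. A point $x_i$ in a short pair is core at $(\epsilon,2j)$ if $j\le i\le N-j+1$.*

*Proof.* Index gaps below $j$ give distances of at most $j-2/3$, and gaps above $j$ give distances of at least $j+2/3$. There are at most $2j-1$ indices $i'$ with $|i'-i|<j$, with equality when $j\le i\le N-j+1$. ∎

A *Sidon set* is a set of integers whose positive differences are all distinct. There are Sidon sets of size $\Omega(\sqrt m)$ in $\{1,\dots,m\}$ [13]. We arrange that, as $k$ grows, the first cluster to appear runs through the translates of a Sidon set. No edge can serve two of these clusters.

**Theorem 3.5.** *For all $2\le K\le n$, there are $n$ points on the line for which every $K$-universal graph has $\Omega(n\sqrt K)$ edges.*

*Proof.* A universal graph has at least $n-1$ edges, so we may assume that $K$ is large. Let $m=\lfloor K/5\rfloor$, and let $S\subseteq\{4m+1,\dots,5m\}$ be a Sidon set of size $\Omega(\sqrt m)$. For $1\le i\le5m$, put $x_i=i-1/3$ if $i\in S$ and $x_i=i$ otherwise.

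Fix $j$ with $m<j\le2m$, and consider $k=2j\le K$ and $\epsilon=j-1/6$. The short pairs are exactly $(s-j,s)$ for $s\in S$. Their left ends satisfy $j\le s-j\le5m-j$, so they are core by Lemma 3.4. The ball around a right end holds $j$ points to its left, the point itself, and at most $m-1$ points to its right. As $j+m<2j$, the right ends are not core.

The core points are therefore those with indices in $S-j$. They lie within distance $m-1<\epsilon$ of each other, so they form one cluster. Every MST for $k$ must then have $|S|-1$ edges with both endpoints in $S-j$.

An edge between indices $s-j$ and $s'-j$ determines the difference $s'-s$. By the Sidon property it determines $s$ and $s'$, and hence $j$. The edges required for the $m$ values of $j$ are thus distinct, and there are $m(|S|-1)$ of them.

Place $\lfloor n/5m\rfloor$ copies of this set far apart, and place any leftover points far from everything else. At the radii above, the copies do not affect one another. In total we need at least $n(|S|-1)/10=\Omega(n\sqrt K)$ edges. ∎

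The example does not rely on ties. Moving each point by less than $1/12$, in any dimension, changes none of the balls used in the proof.

## 4 Dendrogram and Cluster Queries

A universal graph has to attach every point to its cluster by explicit edges. In this section we show that without this requirement the factor $\sqrt K$ drops to $\log K$.

### 4.1 Two-Parameter Dendrogram

We create one vertex $v$ for each leaf of $T_1,\dots,T_K$. A leaf of $T_k$ with height $t$ gets the grade $(t,k)$, and its label $p_v$ is any point of its cluster. There are two kinds of edges.

- **Horizontal edges.** For each internal node of $T_k$ with height $t$, pick one leaf below each child. Join these leaves by a path whose edges have grade $(t,k)$.
- **Vertical edges.** Let $v$ be a leaf of $T_k$ with height $t$, where $k\ge2$. The point $p_v$ is core at $(t,k-1)$, and its cluster there corresponds to a node of $T_{k-1}$. Join $v$ to any leaf below that node by an edge of grade $(t,k-1)$.

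Let $H_K=\sum_{k\le K}1/k$.

**Theorem 4.1.** *For $n$ points in $\mathbb R^d$, or in a doubling metric space, each tree $T_k$ has at most $\kappa n/k$ leaves. The graph above is a two-parameter dendrogram with at most $\kappa nH_K$ vertices and $2\kappa nH_K$ edges.*

*Proof.* All points of a leaf cluster have core distance equal to the height of the leaf, so different leaf clusters of $T_k$ are disjoint. Let $p$ be the $\prec_k$-first point of such a cluster. A lower neighbor of $p$ would belong to the same cluster, so $\ell_k(p)=0$. Lemma 3.2 with $r=0$ now bounds the number of leaves. Each tree has fewer horizontal edges than leaves, and each leaf creates at most one vertical edge. This proves the size bounds.

Fix $(\epsilon,k)$. If a grade is present, each cluster at that grade lies in a cluster at $(\epsilon,k)$. Hence present labels are core, and every present edge joins two labels from the same cluster. So each present component maps to a cluster.

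A present leaf of $T_{k'}$ with $k'>k$ has its vertical edge present. Following such edges shows that every component contains a leaf of $T_k$. Now take a cluster at $(\epsilon,k)$. The present leaves of $T_k$ with labels in it are exactly the leaves below its node. There is at least one, and they are all connected by present horizontal edges. Thus exactly one component maps to the cluster. ∎

For $K=n$, take the vertices as generators and the edges as relations. This gives a presentation of size $O(n\log n)$ of the zero-dimensional homology of the degree-Rips bifiltration.

**Theorem 4.2.** *For every $n$, there are $n$ points on the line such that, for all $2\le K\le n$, the trees $T_1,\dots,T_K$ have $\Omega(n\log K)$ leaves in total, and every two-parameter dendrogram has $\Omega(n\log K)$ vertices.*

*Proof.* Call a cluster at $(\epsilon,k)$ *new* if none of its points stays core when $\epsilon$ decreases or $k$ increases. A new cluster is a leaf of $T_k$. In any two-parameter dendrogram it requires a vertex of grade exactly $(\epsilon,k)$, labeled by one of its points. It therefore suffices to count new clusters.

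Let $2^{\nu(i)}$ be the largest power of two dividing $i$. For $1\le i\le n$, put $u_i=2^{\nu(i)}/(4n)$ and $x_i=i-u_i$. Since $0<u_i\le1/4$, Lemma 3.4 applies.

Fix $j$, and let $M\le16j$ be the least power of two greater than $8j$. Let $a$ be a multiple of $M$ with $M\le a\le n-M$. If $0<|i-a|\le4j$, then $2^{\nu(i)}=2^{\nu(|i-a|)}\le4j<M/2$, and so $u_i<u_a/2$. Put
$$\epsilon=x_a-x_{a-j}=j-u_a+u_{a-j}<j-u_a/2 .$$
Any other pair $(i,i+j)$ with $|i+j-a|\le4j$ has length $j-u_{i+j}+u_i>j-u_a/2$, so it is not short.

Among the indices within $2j$ of $a$, only $a-j$ and $a$ are therefore core at $(\epsilon,2j)$. These indices include all points within distance $\epsilon$ of $x_{a-j}$ or $x_a$, so the two points form a cluster. Each has exactly $2j$ points in its ball, one of them at distance exactly $\epsilon$. Hence the cluster is new.

There are at least $n/(16j)-2$ choices of $a$, which is at least $n/(32j)$ when $j\le n/64$. Summing over $j\le\min\{K/2,\,n/64\}$, and adding the $n$ new clusters at $(0,1)$, gives $\Omega(n\log K)$. ∎

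### 4.2 An Exact Index

The cluster trees do not say which points belong to which cluster, and storing this directly takes $nK$ words. We store it only for $O(n/k)$ *anchors* for each $k$. Most points can find a suitable anchor by an approximate search. Outliers cannot, since their nearest cluster may lie at distance almost exactly $\epsilon$. We give them a few *pointers*, which are shared among many values of $k$.

**Pointers.** For each $p$ and each power of two $h$ with $2\le h\le K$, store a set $Z_h(p)\subseteq N_h(p)$ such that every point of $N_h(p)$ is within $c_h(p)/16$ of a point of $Z_h(p)$. A greedy choice gives $|Z_h(p)|=O(1)$.

**Anchors.** For $k=1$, every point is an anchor. Now fix $k\ge2$, write $c=c_k$, and let $h$ be the largest power of two with $h\le k$. Call $p$ *regular* if $c(z)>c(p)/8$ for all $z\in Z_h(p)$.

The *scale* of $p$ is the power of two $\sigma$ with $\sigma\le c(p)<2\sigma$. For each scale $\sigma$, fix a grid whose cells have diameter $\sigma/2$. Group the regular points by scale and cell. From each group, take a point of least core distance as an anchor.

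**Lemma 4.3.** *For $k\ge2$, the following hold.*

1. *There are $O(n/k)$ anchors.*
2. *Every regular point $p$ has an anchor $q$ with $c(q)\le c(p)$ and $|pq|\le c(p)/2$.*
3. *Every point $p$ has an anchor $q$ with $c(q)\le c(p)$ and $|pq|\le2c(p)$.*

*Proof.* Let $q$ be an anchor and $x\in N_h(q)$. Some $z\in Z_h(q)$ is within $c(q)/16$ of $x$. Regularity and (1) then give $c(q)/16<c(x)\le2c(q)$. For a fixed $x$, this leaves $O(1)$ possible scales for $q$. Since $|qx|\le c(q)$, it leaves $O(1)$ cells at each scale. Thus each $x$ lies in $N_h(q)$ for $O(1)$ anchors $q$. As $|N_h(q)|=h>k/2$, the first claim follows.

For the second claim, take the anchor of the group of $p$.

We prove the third claim by induction on $c(p)$. It follows from the second if $p$ is regular. Otherwise some $z\in Z_h(p)$ has $c(z)\le c(p)/8$, and the anchor $q$ of $z$ satisfies $|pq|\le c(p)+2c(z)\le2c(p)$. ∎

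**Queries.** For each $k$ we store $T_k$ and an approximate range searching structure on the anchors, weighted by $c_k$. Each anchor $q$ stores the node of $T_k$ for its cluster at $(c_k(q),k)$.

The operation $\textsf{Probe}(y,t)$ runs one range query, and succeeds if it returns an anchor $q$ with $c(q)\le t$. On success we have $|yq|\le t$. Success is guaranteed if some anchor with $c(q)\le t$ lies within $t/2$ of $y$.

Let $p$ be core at $(\epsilon,k)$. If $k=1$, set $q=p$. Otherwise call $\textsf{Probe}(p,\epsilon)$, and then $\textsf{Probe}(z,\epsilon/2)$ for each $z\in Z_h(p)$. Let $q$ be the anchor from the first successful call. Starting at the node stored with $q$, return its highest ancestor of height at most $\epsilon$, which may be the node itself.

**Theorem 4.4.** *For $n$ points in fixed dimension, there is an index of $O(n\log K)$ words that supports the following exact queries for any $\epsilon$ and $k\le K$.*

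1. *Given a point of $P$ that is core at $(\epsilon,k)$, identify its cluster in $O(\log n)$ time.*
2. *Count the clusters in $O(\log n)$ time, and list one core point from each in $O(1)$ additional time per cluster.*

*Given an MST for each $k\le K$, the index can be built in $O(nK\log n)$ time.*

*Proof.* The pointers take $O(n\log K)$ words. By Theorem 4.1 and Lemma 4.3, everything stored for $k$ takes $O(n/k)$ words, which also sums to $O(n\log K)$.

We first show that some probe succeeds. If $p$ is regular, the first one does, by Lemma 4.3(2) and $c(p)\le\epsilon$. Otherwise some $z\in Z_h(p)$ has $c(z)\le\epsilon/8$. By Lemma 4.3(3), an anchor of core distance at most $\epsilon/8$ lies within $\epsilon/4$ of $z$, so $\textsf{Probe}(z,\epsilon/2)$ succeeds.

Next we show that every successful probe is correct. If $\textsf{Probe}(p,\epsilon)$ returns $q$, then $q$ is core and $|pq|\le\epsilon$. If $\textsf{Probe}(z,\epsilon/2)$ returns $q$, then $c(z)\le c(q)+|zq|\le\epsilon$ by (1), and $|pz|\le c(p)\le\epsilon$. So $p,z,q$ is a path of core points. In both cases $q$ lies in the cluster of $p$, and the returned node represents that cluster.

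There are $O(1)$ probes. The ancestor search takes $O(\log n)$ time and linear space using a heavy path decomposition: we pass $O(\log n)$ paths and binary search in the last one.

For the second query, associate with each node of $T_k$ the half-open interval from its height to its parent's height, and the label of a leaf below it. The root's interval is unbounded. We count or report the intervals containing $\epsilon$, using sorted endpoints and an interval tree.

Finally, each $Z_h(p)$ takes $O(h)$ time to select, for $O(nK)$ in total. For each $k$, sorting finds the anchors, and Kruskal's algorithm on the MST finds $T_k$ and the nodes of the anchors. This takes $O(n\log n)$ time per value. ∎

Deciding whether $p$ is core amounts to counting the points in one ball. With linear additional space this takes $O(n^{1-1/d+\eta})$ time for any constant $\eta>0$ [1].

## 5 Parallel HDBSCAN\* for All Values of minPts

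### 5.1 Baseline

Call $uv$ a *neighbor edge* if $v\in N_K(u)$ or $u\in N_K(v)$, and let $M_K$ be an MST for $K$. The neighbor edges together with $M_K$ form a $K$-universal graph [18]. Running an MST algorithm on it for every $k$ takes $\Omega(nK^2)$ work, which is cubic for $K=n$.

### 5.2 Improved Algorithm

As in [21], we select one edge from each well-separated pair. For a given $k$, most pairs have core distances either far above or far below their separation. Such pairs take constant work once we have stored information that does not depend on $k$.

**Preprocessing.** Compute the lists $N_K(p)$ and the pair decomposition. Assign each neighbor edge to the pair that separates its endpoints, and discard the pairs that receive no edge. For each pair, store its shortest neighbor edge. For each endpoint of a neighbor edge in the pair, also store the shortest such edge at that endpoint.

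**Selecting Edges.** Process all $k\le K$ in parallel. Compute the minimum and maximum of $c_k$ in every tree node. For a pair $(A,B)$ with separation $\delta$, first test the following case.

- **Case 1.** One side has minimum core distance at least $2\delta$. Then $w_k(a,b)=\max\{c_k(a),c_k(b)\}$ on $A\times B$. Join the points of least core distance on the two sides.

If Case 1 does not apply, call a side *dense* if its maximum core distance is at most $\delta$, and *critical* otherwise.

- **Case 2.** Both sides are dense. Then $w_k(a,b)=|ab|$. Select the shortest neighbor edge of the pair.
- **Case 3.** One side, say $A$, is critical, and the other is dense. Then $w_k(a,b)=\max\{c_k(a),|ab|\}$. Select the lightest of the edges stored for the points of $A$.
- **Case 4.** Both sides are critical. Let $\beta(t)$ be the BCCP distance between the points of $A$ and of $B$ with $c_k\le t$, or $\infty$ if a side has none. The least weight in $A\times B$ is the minimum of $\max\{t,\beta(t)\}$ over the core distances $t$ in $A\cup B$. Since $\beta$ is nonincreasing, binary search finds a lightest edge.

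Let $G_k$ consist of $M_K$ and the selected edges. We compute an MST of $G_k$ under $w_k$, and then its dendrogram. To obtain $T_k$, give each point the height $c_k(p)$, contract dendrogram edges whose ends have equal height, and splice out nodes with one child.

**Theorem 5.1.** *Suppose that BCCP on $m$ points in $\mathbb R^d$ takes $W(m)$ expected work and $D(m)$ depth, where $W(m)/m$ and $D(m)$ are nondecreasing. Given $M_K$, we can compute an MST and the cluster tree for every $k\le K$ in*
$$O\big(nK\log n+n\,W(2K)\log K\big)$$
*expected work, and $O(D(2K)\log K+\mathrm{polylog}\,n)$ depth with high probability. For $K=n$, the tree $M_K$ is not needed.*

*Proof.* We first prove correctness. In each case, the selected edge is no heavier under $w_k$ than any neighbor edge of its pair. Fix $\epsilon$, and let $u\ne v$ be core points with $|uv|\le\epsilon$. We show by induction on $|uv|$ that they are connected by edges of $G_k$ with $w_k\le\epsilon$.

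Suppose that $uv$ is not a neighbor edge, which cannot happen for $K=n$. Then $w_K(u,v)=|uv|$. Every edge on the path from $u$ to $v$ in $M_K$ has $w_k\le w_K\le|uv|\le\epsilon$, as required.

Otherwise let $(A,B)$ be the pair with $u\in A$ and $v\in B$, and let $ab$ be its selected edge. Then $w_k(a,b)\le w_k(u,v)\le\epsilon$, so $a$ and $b$ are core. Both $|ua|$ and $|bv|$ are at most $\delta/2<|uv|$. By induction $u$ is connected to $a$ and $b$ to $v$. Hence $G_k$ contains an MST for $k$.

We now bound the cost. In the leaf order of the split tree, nodes are intervals and pairs are disjoint rectangles. Assigning the neighbor edges to pairs is therefore planar point location. Preprocessing takes $O(nK\log n)$ work and polylogarithmic depth.

Fix $k$. A critical side has one core distance above $\delta$, one below $2\delta$, and diameter at most $\delta/2$. By (1), all its core distances lie strictly between $\delta/2$ and $5\delta/2$. This has two consequences. The side has fewer than $k$ points, because its core distances exceed its diameter. Also, by (W), each point lies in $O(1)$ critical sides, so these sides have total size $O(n)$.

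Cases 1–3 thus take $O(n)$ work in total. Case 4 makes $O(\log K)$ rounds of BCCP calls on instances of size below $2K$ and total size $O(n)$. These calls take $O(n\,W(2K)\log K/K)$ expected work. The graph $G_k$ has $O(n)$ edges, so all remaining steps take $O(n\log n)$ expected work and polylogarithmic depth with high probability. Summing the work over the $K$ values proves the theorem. ∎

In the plane, Voronoi diagrams and point location give $W(m)=O(m\log m)$ with polylogarithmic depth [2, 4]. Sequentially, one can take $W(m)=O(m\log^{25}m)$ for $d=3$ [12], and $W(m)=O(m^{2-2/(\lceil d/2\rceil+1)})$ for $d\ge4$ [10]. Setting $K=n$ gives the following.

**Corollary 5.2.** *The MSTs and cluster trees for all $n$ values of minPts can be computed in:*

- *$O(n^2\log^2n)$ expected work and polylogarithmic depth with high probability for $d=2$;*
- *$O(n^2\,\mathrm{polylog}\,n)$ expected time for $d=3$;*
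- *$O(n^{3-2/(\lceil d/2\rceil+1)}\log n)$ expected time for fixed $d\ge4$.*

## 6 Conclusion

In fixed dimension, covering all values $\mathsf{minPts}\le K$ enlarges the HDBSCAN\* spanning tree by a factor of $\Theta(\sqrt K)$ and the dendrogram by a factor of $\Theta(\log K)$ in the worst case. The smaller amount of space already supports exact cluster queries for core points. Our construction time remains far above the size of the dendrogram, and Appendix B gives an obstacle to closing this gap. We leave open whether near-quadratic time suffices for all values of minPts when $d\ge4$.

## A Cluster Trees in High Dimensions

The bound of Theorem 4.1 cannot be made independent of the dimension.

**Theorem A.1.** *There are sets of $n$ points in $O(\log n)$ dimensions whose trees $T_1,\dots,T_n$ have $\Omega(n^2)$ leaves in total.*

*Proof.* Let $n=5m$. Random sign vectors give $m$ unit vectors in $O(\log m)$ dimensions with pairwise inner products at most $1/5$. Scale them by $0.8$ to get a set $X$. Squared distances within $X$ are at least $1.024$.

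On a new coordinate axis, place a set $Y$ of $2m$ points in $[0.55,0.6]$, and its reflection $-Y$. Every point of $X$ is within distance 1 of all of $Y\cup-Y$, while $Y$ and $-Y$ are more than 1 apart.

The unit ball around a point of $X$ holds $4m+1$ points, and the unit ball around any other point holds $3m$. For each $k$ with $3m<k\le4m$, the clusters at $(1,k)$ are therefore the $m$ single points of $X$. So $m$ of the trees have at least $m$ leaves each. ∎

## B Relationship to (min,+)-Convolution

The $(\min,+)$-convolution of $a_1,\dots,a_m$ and $b_1,\dots,b_m$ is the sequence $C_s=\min_{i+i'=s}(a_i+b_{i'})$. No algorithm with nearly linear running time is known for it. The following reduction adapts an idea used for smallest $k$-enclosing shapes [9].

**Theorem B.1.** *Computing a $(\min,+)$-convolution of length $m$ reduces in linear time to finding the height of the lowest leaf of every $T_k$ for $8m$ points on the line.*

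*Proof.* Shift and scale the input so that all values lie in $[0,1/32]$. For $1\le t\le8m$, let $x_t=t+u_t$, where
$$u_{4m+1-i}=\tfrac18-a_i,\qquad u_{4m+i}=-\tfrac18+b_i\qquad(1\le i\le m),$$
and all other $u_t$ are zero.

Fix $1\le j<2m$. The indices $4m+1-i$ and $4m+i'$ differ by $j$ exactly when $i+i'=j+1$. Their distance is then $j-1/4+a_i+b_{i'}\le j-3/16$. Every other pair with index gap $j$ has distance at least $j-1/8$.

The least distance at gap $j$ is thus $j-1/4+C_{j+1}$. By Lemma 3.4, no point is core for $k=2j$ below this radius, and the ends of a minimizing pair are core at this radius. It is therefore the height of the lowest leaf of $T_{2j}$. ∎
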